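\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\er}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\tq}{\widetilde{\boldsymbol{q}}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\Vrev}{\overline{V}^{\alpha\gamma}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
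\numberwithin{equation}{section}

\title{Sharp coupling rate for the propagation of chaos in networks of
Hodgkin--Huxley and FitzHugh--Nagumo neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of $N$ neurons with chemical synapses on a bounded time
interval, with independent data having moments of all orders. Bossy, Faugeras
and Talay bounded by $C/\sqrt N$ the mean square distance between a neuron and
the mean-field neuron driven by the same noise. We improve this bound to $C/N$,
and obtain the rate $N^{-1/2}$ in $L^p$ for every finite $p$. The estimate
extends to sparse directed networks with normalized weights, and it is matched
by a lower bound for nondegenerate models. It also extends to the original
Hodgkin--Huxley equations, with their exponential rate functions, for
$1\le p<p_*$, where $p_*>1$ is explicit and depends only on the channel noise.
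A restriction on $p$ is necessary for these equations: for each $p>1$ there is a
channel noise for which the rate $N^{-1/2}$ fails in $L^p$.
\end{abstract}

\section{Introduction}

Baladron et al.~\cite{baladron} proposed networks of Hodgkin--Huxley or
FitzHugh--Nagumo neurons with noise in the membrane potentials, in the ion
channels and in the maximal conductances of the chemical synapses. Bossy,
Faugeras and Talay~\cite{BFT} proved that these networks propagate chaos. They
couple each neuron $R^i$ of a fully connected network with a mean-field neuron
$\tR^i$ having the same initial state and the same noises, and their main
estimate is
\begin{equation}\label{eq:old}
\EE\sup_{0\le t\le T}|R^i_t-\tR^i_t|^2\le \frac{C}{\sqrt N}.
\end{equation}
For Lipschitz coefficients this coupling gives $C/N$ (see Sznitman
\cite{sznitman}). The loss is attributed in~\cite{BFT} to the drift, which is
not globally Lipschitz. In addition, the hypotheses of~\cite{BFT} leave out the
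original Hodgkin--Huxley equations. They require rate functions which are
bounded, Lipschitz and bounded away from zero, and an ionic current which is
Lipschitz in the gating variables uniformly in the potential. The original
equations meet none of these requirements.

The closest later work is that of Bossy, Fontbona and Olivero~\cite{BFO}. They
treat the original rate functions, and also electrical synapses, for one fully
connected population with constant conductances, bounded initial potentials and
no noise in the equation of the potential. The potentials then remain bounded,
which reduces the problem to the Lipschitz case. Mehri et al.~\cite{MSSZ} allow
delays, jumps and monotone local dynamics, and Colombani and Le Bris~\cite{CLB}
obtain bounds uniform in time for FitzHugh--Nagumo neurons. Both papers assume
globally Lipschitz interactions, which excludes the synapses of~\cite{BFT}.
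Erny~\cite{erny} treats a class of locally Lipschitz coefficients by means of
Osgood's lemma. On weighted graphs, Lacker, Yeung and Zhou~\cite{LYZ} obtain
sharp entropy bounds for diffusions with nondegenerate noise. We know of no
result which gives the rate $C/N$ for the models of~\cite{BFT} in general, or any
rate for networks with the original Hodgkin--Huxley kinetics and noisy
conductances.

This note contains three results. As in~\cite{BFT}, the time interval is
bounded, and the initial states and conductances are independent from one neuron
to another and have moments of all orders.

First, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\max_i\Big\|\sup_{0\le t\le T}|R^i_t-\tR^i_t|\Big\|_{L^p}
\le C\max_i\Big(\sum_j\omega_{ij}^2\Big)^{1/2},\qquad 1\le p<p_*,
\end{equation}
for arbitrary nonnegative synaptic weights $\omega_{ij}$ whose sum over each
presynaptic population is one. For the models of~\cite{BFT} one has $p_*=\infty$
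and the right-hand side is of order $N^{-1/2}$, so that $C/N$ replaces
$C/\sqrt N$ in~\eqref{eq:old}. For the original Hodgkin--Huxley equations, with
all three sources of noise, $p_*>1$ depends only on the channel noise. It
exceeds $5$ for the cut-off function used in the simulations of~\cite{BFO}. No
ellipticity is assumed.

Second, the reverse of~\eqref{eq:new} holds for polynomially Lipschitz ionic
currents under a mild nondegeneracy condition (Proposition~\ref{prop:lower}).

Third, the restriction on $p$ reflects a real effect of the exponential rates.
For each $p>1$ we construct a Hodgkin--Huxley network, with a smooth but strong
channel noise, for which~\eqref{eq:new} is false (Proposition~\ref{prop:counter}).
Thus $p=1$ is the only exponent which is admissible for every channel noise.

Several of our tools come from elsewhere. An exponential integrating factor,
removed afterwards by H\"older's inequality, underlies the perturbation theory of
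Hutzenthaler and Jentzen~\cite{HJ}. Passing to a smaller exponent in order to
control a supremum is the principle of the stochastic Gronwall
lemma~\cite{scheutzow}. Replacing an empirical average of unbounded factors by
its mean is already done in~\cite{BFT}, and discarding the rare event on which
such an average is large is a device of Gerber, Hoffmann and Vaes~\cite{GHV}.
What we add is a stability estimate for one neuron in which only the flux of the
gates is exponentiated, and with an arbitrarily small coefficient.

\section{The models}

We fix $T>0$ and a finite set $\PP$ of populations. For a process $X$ we write
$X^*_t=\sup_{s\le t}|X_s|$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

The state of a neuron is $R=(V,\bq,y)$, where $V\in\er$ is the membrane
potential and $y\in[0,1]$ is the synaptic variable. In a population of
\emph{FitzHugh--Nagumo type}, $\bq=w\in\er$ is the recovery variable and we set
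$d=0$. In a population of \emph{Hodgkin--Huxley type},
$\bq=(x^1,\dots,x^d)\in[0,1]^d$. In both cases we write $x^0=y$ and call
$x^0,\dots,x^d$ the \emph{gates}. Gate $k$ opens at rate $\rho_k(v)\ge0$ and
closes at rate $\zeta_k(v)\ge0$. These rates and $d$ may depend on the
population. Given a cut-off function $\chi$, we set
\begin{align*}
\lambda_k(v)&=\rho_k(v)+\zeta_k(v), &
f_k(v,x)&=\rho_k(v)(1-x)-\zeta_k(v)x,\\
\phi_k(v,x)&=\rho_k(v)(1-x)+\zeta_k(v)x, &
g_k(v,x)&=\sqrt{\phi_k(v,x)}\,\chi(x).
\end{align*}
The function $\phi_k$ counts openings and closings per unit time, and we call it
the \emph{flux}.

A neuron of population $\alpha$ which receives an input
$Y_t=(Y^\gamma_t)_{\gamma\in\PP}\in[0,1]^\PP$ evolves according to
\begin{equation}\label{eq:neuron}
\left\{
\begin{aligned}
dV_t&=F_\alpha(t,V_t,\bq_t)\,dt
-\sum_{\gamma\in\PP}(V_t-\Vrev)\,Y^\gamma_t\,
\big(J^\gamma_t\,dt+\sigma_{\alpha\gamma}\,dB^\gamma_t\big)
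+\sigma_\alpha\,dW^V_t,\\
dx^k_t&=f_k(V_t,x^k_t)\,dt+g_k(V_t,x^k_t)\,dW^k_t,\qquad 0\le k\le d,\\
dw_t&=c_\alpha(V_t+a_\alpha-b_\alpha w_t)\,dt
\qquad\text{(FitzHugh--Nagumo type only).}
\end{aligned}
\right.
\end{equation}
Here $B^\gamma$, $W^V$, $W^k$ are independent Brownian motions, the $J^\gamma$
are given nonnegative processes, and all parameters are real constants, possibly
zero. The \emph{data} of the neuron are $R_0$, $J$ and its Brownian motions. The
simple conductance model of~\cite{BFT} is the case of constant $J^\gamma$. The
sign-preserving model is the case where $\sigma_{\alpha\gamma}=0$ and the
$J^\gamma$ are Cox--Ingersoll--Ross processes.

\subsection{The $N$-neuron model}

The set $\{1,\dots,N\}$ is divided into nonempty populations $I_\alpha$ of sizes
$N_\alpha$. We are given deterministic weights $\omega_{ij}\ge0$ such that
$\sum_{j\in I_\gamma}\omega_{ij}=1$ for all $i$ and $\gamma$. The state $R^i$ of
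neuron $i\in I_\alpha$ solves~\eqref{eq:neuron} with its own data and with the
input
\begin{equation}\label{eq:network}
Y^{i\gamma}_t=\sum_{j\in I_\gamma}\omega_{ij}\,y^j_t .
\end{equation}
The small parameter of the network is
\[
\eps=\max_{1\le i\le N}\Big(\sum_{j=1}^N\omega_{ij}^2\Big)^{1/2}\le|\PP|^{1/2}.
\]
In the fully connected networks of~\cite{BFT}, $\omega_{ij}=1/N_\gamma$ for
$j\in I_\gamma$, so that $\eps^2=\sum_\gamma1/N_\gamma$. If each neuron averages
with equal weights over at least $D$ neurons of each population, then
$\eps^2\le|\PP|/D$, whatever the graph and the value of $N$.

\subsection{The mean-field limit model}

The limit model consists of one neuron $R^\alpha$ for each population, with
conductances $J^{\alpha\gamma}$. It solves~\eqref{eq:neuron} with the
deterministic input
\begin{equation}\label{eq:limit}
Y^\gamma_t=\bar y^\gamma_t:=\EE[y^\gamma_t],\qquad\gamma\in\PP .
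\end{equation}

\subsection{Hypotheses}

The following hypothesis is in force throughout.

\begin{hypothesis}\label{hyp}
There is a constant $L$ such that the following holds in each population.

\smallskip\noindent\textbf{(i) On the channel noise.}
The function $\chi$ is Lipschitz on $[0,1]$, and $\chi(0)=\chi(1)=0$.

\smallskip\noindent\textbf{(ii) On the rates.}
The rates $\rho_0$ and $\zeta_0$ are bounded. For $k\ge1$, on each of the
half-lines $\er_+$ and $\er_-$, at least one of $\rho_k$, $\zeta_k$ is bounded.
There are functions $\kappa_k(v)=(1+v_+)^{n_k^+}(1+v_-)^{n_k^-}$, with
$n_k^\pm\ge0$ and $\kappa_0=1$, such that for $\mu\in\{\rho_k,\zeta_k\}$ and
$|v-v'|\le1$,
\begin{equation}\label{eq:rates}
\kappa_k(v)\,\big|\sqrt{\mu(v')}-\sqrt{\mu(v)}\big|
\le L\sqrt{1+\mu(v)}\;|v-v'|.
\end{equation}

\noindent\textbf{(iii) On the membrane.}
The function $F_\alpha$ is continuous, and
$(F_\alpha(t,v,\bq)-F_\alpha(t,v',\bq))(v-v')\le L(v-v')^2$. For the
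FitzHugh--Nagumo type, $F_\alpha$ is $L$-Lipschitz in $w$. For the
Hodgkin--Huxley type, for each $\theta>0$ there is $L_\theta$ such that
\begin{equation}\label{eq:Fq}
|F_\alpha(t,v,\bq)-F_\alpha(t,v,\tq)|
\le L_\theta\sum_{k=1}^d\kappa_k(v)\,(1+\lambda_k(v))^\theta\,|x^k-\tx^k|.
\end{equation}

\noindent\textbf{(iv) On the data.}
The data of different neurons are independent, and their law depends only on the
population. The gates start in $[0,1]$. The processes $J^\gamma$ are continuous
and nonnegative, $(R_0,J)$ is independent of the Brownian motions, and $R_0$ and
$J^*_T$ have moments of all orders.
\end{hypothesis}

The range of exponents in our estimates is determined by
\[
\ell=\sup_{0\le a\le1}\Lip\Big(x\mapsto\sqrt{a(1-x)+(1-a)x}\;\chi(x)\Big),
\qquad
p_*=\begin{cases}
\infty&\text{if all the rates are bounded or }\ell=0,\\
1+2/\ell^{2}&\text{otherwise.}
\end{cases}
\]
Lemma~\ref{lem:coef} shows that $\ell\le\frac32\Lip(\chi)$, so $p_*>1$ in all
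cases.

\begin{remark}\label{rem:BFT}
The models for which~\eqref{eq:old} is stated in~\cite{BFT} satisfy
Hypothesis~\ref{hyp} with $\kappa_k=1$ and $p_*=\infty$. Indeed their rates are
bounded, and the square root of a sigmoid, or of a Lipschitz function bounded
away from zero, is Lipschitz. The moment condition on $w_0$ is not listed
in~\cite{BFT}, but it is needed there for the moment bounds on $V$.
\end{remark}

\begin{remark}\label{rem:HH}
In the original Hodgkin--Huxley model, $\bq=(m,n,h)$ and
\begin{equation}\label{eq:HH}
\begin{gathered}
F=I-g_{\rm Na}m^3h(v-V_{\rm Na})-g_{\rm K}n^4(v-V_{\rm K})-g_{\rm L}(v-V_{\rm L}),\\
\rho_m=\frac{0.1(v+40)}{1-e^{-(v+40)/10}},\qquad
\rho_n=\frac{0.01(v+55)}{1-e^{-(v+55)/10}},\qquad
\rho_h=0.07\,e^{-(v+65)/20},\\
\zeta_m=4\,e^{-(v+65)/18},\qquad
\zeta_n=0.125\,e^{-(v+65)/80},\qquad
\zeta_h=\frac1{1+e^{-(v+35)/10}}.
\end{gathered}
\end{equation}
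Conditions (ii) and (iii) hold with $\kappa_k(v)=1+v_+$ for these three gates.
The rates $\rho_m,\rho_n,\zeta_h$ are bounded on $\er_-$, and their logarithmic
derivatives are $O(1/v)$ at $+\infty$. The other three rates decay exponentially
on $\er_+$. All six have bounded logarithmic derivatives. Hence
$\kappa_k|(\sqrt\mu)'|\le C\sqrt{1+\mu}$, and~\eqref{eq:rates} follows because
$\kappa_k$ and $\mu$ vary by bounded factors on intervals of length one. Finally
$|\nabla_{\bq}F|\le C(1+|v|)$ and $\lambda_k(v)\ge ce^{|v|/80}$ on $\er_-$, which
gives~\eqref{eq:Fq}.

The cut-off $\chi(x)=0.1\exp(-0.5/(1-(2x-1)^2))$ used in~\cite{BFO} satisfies
$\Lip(\chi)\le3.2\,e^{-2}<0.44$. For this choice $p_*>5$.
\end{remark}

\section{A neuron driven by a prescribed input}\label{sec:one}

We use the augmented filtration generated by all the initial states, the whole
paths of all the conductances, and all the Brownian motions up to the current
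time. An \emph{input} is a continuous adapted process with values in
$[0,1]^\PP$. The positive constants $c$ and $C$ may depend on $T$, on the
coefficients, on the laws of the data and on the exponents under consideration.
They never depend on the inputs, on $N$ or on the weights. We set
$K=1+\max_{\alpha,\gamma}|\Vrev|$.

\begin{lemma}\label{lem:coef}
One has $\ell\le\frac32\Lip(\chi)$. For each gate (whose index we omit), all
$x,x'\in[0,1]$ and $|v-v'|\le1$,
\begin{gather}
|g(v,x')-g(v,x)|^2\le
\min\Big\{\ell^2\lambda(v),\;C\big(\phi(v,x)+\lambda(v)|x-x'|\big)\Big\}\,|x-x'|^2,
\label{eq:gx}\\
1+\lambda(v')\le C(1+\lambda(v)),\qquad 1+\phi(v',x)\le C(1+\phi(v,x)),
\label{eq:compare}\\
\begin{aligned}
\kappa(v)\,|f(v',x)-f(v,x)|&\le C(1+\phi(v,x))\,|v-v'|,\\
\kappa(v)^2|g(v',x)-g(v,x)|^2&\le C(1+\phi(v,x))\,|v-v'|^2.
\end{aligned}\label{eq:fgv}
\end{gather}
\end{lemma}

\begin{proof}
For any nonnegative values of the rates with $\lambda>0$, we have
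$\phi\ge\lambda\min(x,1-x)$ and $|\partial_x\phi|\le\lambda$. Since
$|\chi(x)|\le\Lip(\chi)\min(x,1-x)$, it follows that
$|\partial_xg|\le\frac32\Lip(\chi)\sqrt\phi$ almost everywhere. As
$\phi\le\lambda$, this gives the bound on $\ell$. Together with the definition of
$\ell$ it also gives~\eqref{eq:gx}, which is trivial when $\lambda=0$.

For $\mu\in\{\rho,\zeta\}$, condition~\eqref{eq:rates} implies
$1+\mu(v')\le C(1+\mu(v))$, and then
$\kappa(v)|\mu(v')-\mu(v)|\le C(1+\mu(v))|v-v'|$. This proves~\eqref{eq:compare}
and the first line of~\eqref{eq:fgv}. The second line follows
from~\eqref{eq:rates} and the triangle inequality, because $\sqrt\phi$ is the
Euclidean norm of $(\sqrt\rho\sqrt{1-x},\sqrt\zeta\sqrt x)$.
\end{proof}

\begin{proposition}\label{prop:one}
For every input, \eqref{eq:neuron} has a unique strong solution with gates in
$[0,1]$, and $\|R^*_T\|_n\le C_n$ for all $n\ge1$.
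\end{proposition}

\begin{proof}
We use Krylov's theorem \cite[Thm.~3.1.1]{PR}. It states that an equation
$dX=b\,dt+\Sigma\,dW$, with progressively measurable coefficients continuous in
$X$, has a unique strong solution if there are adapted processes $K_t(n)$, a.s.\
integrable in time, with the following properties. On the ball of radius $n$,
\[
|b|+|\Sigma|^2\le K_t(n),\qquad
2(X-X')\cdot(b(X)-b(X'))+|\Sigma(X)-\Sigma(X')|^2\le K_t(n)|X-X'|^2,
\]
and on the whole space $2X\cdot b+|\Sigma|^2\le K_t(1)(1+|X|^2)$.

In all the coefficients, replace each gate by its projection on $[0,1]$. In the
rates, replace $v$ by its projection on $[-M,M]$. By Hypothesis~\ref{hyp}(iii)
and the positivity of $J$,
\begin{equation}\label{eq:coercive}
vF_\alpha(t,v,\bq)\le C(1+v^2+|\bq|^2),\qquad
-v(v-\Vrev)Y^\gamma J^\gamma\le CJ^\gamma .
\end{equation}
In view of these bounds, Hypothesis~\ref{hyp}(iii) and Lemma~\ref{lem:coef}, the
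theorem applies to the modified equation. Outside $[0,1]$ a gate has no noise and
its drift does not point away from $[0,1]$. As in \cite[Sec.~3]{BFT}, It\^o's
formula, applied here to $(x_-)^3$ and $((x-1)_+)^3$, shows that the gates stay
in $[0,1]$.

The diffusion coefficients of $V$ grow linearly. Thus~\eqref{eq:coercive},
It\^o's formula for the powers of $1+V^2+w^2$ (without $w$ for the
Hodgkin--Huxley type), the Burkholder--Davis--Gundy (BDG) inequality and
Gronwall's lemma give $\|R^*_T\|_n\le C_n$, uniformly in $M$ and in the input.
Solutions for different values of $M$ agree until $|V|$ reaches the smaller
value. Letting $M\to\infty$ concludes the proof.
\end{proof}

For the rates~\eqref{eq:HH} and $\sigma_{\alpha\gamma}\ne0$, the variable
$\lambda_k(V_t)$ need not be integrable. The flux behaves much better, since a
gate which has closed must open before it can close again.

\begin{lemma}\label{lem:flux}
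There is $c_0>0$ such that, for every input,
\[
\EE\exp\Big(c_0\sum_{k=0}^d\int_0^T\phi_k(V_t,x^k_t)\,dt\Big)\le C.
\]
\end{lemma}

\begin{proof}
The flux $\phi_0$ is bounded, and every flux is bounded for $|v|\le K+1$. By
H\"older's inequality it suffices to treat one gate $k\ge1$ on one of the regions
$\{V\ge K+1\}$ and $\{V\le-K-1\}$. We take the first region, the second being
symmetric. We may suppose that $\rho_k$ is bounded on $\er_+$, since otherwise we
can replace $x^k$ by $1-x^k$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,K]$ and to $1$
on $[K+1,\infty)$. In the drift of $\psi(V_t)$, the synaptic terms
$-\psi'(V)(V-\Vrev)Y^\gamma J^\gamma$ are nonpositive. The other terms and the
diffusion coefficients are bounded, because $\psi'$ has compact support and
$\bq\in[0,1]^d$. Moreover
$\psi f_k=-\psi\phi_k+2\psi\rho_k(1-x)\le-\psi\phi_k+C$. Set
$\mathcal I=\int_0^T\psi(V_t)\phi_k(V_t,x^k_t)\,dt$. It\^o's formula for
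$\psi(V_t)x^k_t\in[0,1]$ yields a continuous local martingale $M$, null at $0$,
such that
\[
\mathcal I\le C+M_T,\qquad\langle M\rangle_T\le C_1(1+\mathcal I).
\]
With $c=1/(2C_1)$ we get $c\,\mathcal I\le C+2cM_T-2c^2\langle M\rangle_T$. The
result follows because $\exp(2cM-2c^2\langle M\rangle)$ is a supermartingale.
\end{proof}

We now compare the solutions $R$ and $\tR$ which have the same data and receive
two inputs $Y$ and $\tY$. We write $\Delta=R-\tR$ and $e_t=|Y_t-\tY_t|$.

\begin{proposition}\label{prop:stab}
Let $1<p<p_*$ and $n\ge1$. There is a random variable $\Theta\ge1$, which is a
function of the paths of $\tR$ and $J$ only, such that $\EE\Theta^n\le C$ and,
for every input $Y$, all $\vartheta>0$ and $t\le T$,
\begin{equation}\label{eq:stab}
\EE\Big[\Big(\frac{\Delta^*_t\wedge1}{\Theta}\Big)^p\Big]
\le\vartheta\,\EE[(e^*_t)^p]+C_\vartheta\int_0^t\EE[(e^*_s)^p]\,ds .
\end{equation}
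\end{proposition}

\begin{proof}
Fix $r\in(p,p_*)$ and set $\bar r=r\vee2$. Let
$\tau=T\wedge\inf\{t:|\Delta_t|\ge\delta\}$, where $\delta\in(0,1]$ will be
chosen in Step~3. We write $dX\preceq a_t\,dt$ when, on $[0,\tau]$, the process
$X-\int a_t\,dt$ is the sum of a continuous local martingale and a continuous
nonincreasing process.

\paragraph{Step 1. Rescaled differences.}
We replace $\kappa_k$ by the $C^2$ function
\[
\big(1+(v-K)_+^4\big)^{n_k^+/4}\,\big(1+(v+K)_-^4\big)^{n_k^-/4}.
\]
The two functions have a bounded ratio in both directions, so this only changes
the constants in~\eqref{eq:Fq} and~\eqref{eq:fgv}. Now $\kappa_k\ge1$, the
derivative $\kappa_k'$ vanishes on $[-K,K]$, and
\[
v\kappa_k'(v)\ge0,\qquad(v-\Vrev)\kappa_k'(v)\ge0,\qquad
(1+|v|)|\kappa_k'|+(1+v^2)|\kappa_k''|\le C\kappa_k .
\]
Hence the conductances $J^\gamma$ contribute nonpositive terms to the drift of
$\kappa_k(\tV)$. For $k\ge1$ the variable $\bq$ is bounded,
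so~\eqref{eq:coercive} gives $\kappa_k'F_\alpha\le C\kappa_k$. Therefore
\[
d\kappa_k(\tV_t)=\kappa_k(\tV_t)(\nu^k_t\,dt+dM^k_t),\qquad
\nu^k_t\le C,\qquad d\langle M^k\rangle_t\le C\,dt,
\]
where the martingale $M^k$ is driven by $W^V$ and the $B^\gamma$. This is trivial
for $k=0$.

Introduce the continuous nondecreasing process
$H_t=\sup_{s\le t}(1+|\tV_s|)(1+\sum_\gamma J^\gamma_s)$, and set
\[
u=\frac{V-\tV}{H},\qquad\hat u=\frac{w-\widetilde w}{H},\qquad
z_k=\frac{\kappa_k(\tV)\,(x^k-\tx^k)}{H},
\]
with $\hat u=0$ for the Hodgkin--Huxley type. For a number $\varsigma_0>0$, which
will tend to $0$, let
\[
\varsigma_t=\varsigma_0+\int_0^te_s^2\,ds,\qquad
Q=u^2+\hat u^2+\varsigma,\qquad Q_k=Q+z_k^2 .
\]
We also need
\[
\Lambda_k=1+\lambda_k(V),\qquad\Phi_k=1+\phi_k(\tV,\tx^k),\qquad
D_k=\Lambda_kz_k^2\,Q_k^{r/2-1},\qquad
S=\sum_{k=0}^d\Lambda_k^{1/\bar r}|z_k| .
\]
By~\eqref{eq:compare}, $\Phi_k\le1+\lambda_k(\tV)\le C\Lambda_k$ on $[0,\tau]$.
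Finally, for $X\in\{Q,Q_0,\dots,Q_d\}$, set
\[
\mathcal E(X)=X^{r/2}+X^{r/2-1}e^2+X^{(r-1)/2}S .
\]

\paragraph{Step 2. The potential.}
With $G^\gamma=uY^\gamma+H^{-1}(\tV-\Vrev)(Y^\gamma-\tY^\gamma)$ we have
\begin{align*}
du&=\frac{F_\alpha(t,V,\bq)-F_\alpha(t,\tV,\tq)}{H}\,dt
-\sum_\gamma G^\gamma\big(J^\gamma dt+\sigma_{\alpha\gamma}dB^\gamma\big)
-u\,\frac{dH}{H},
\end{align*}
and $d\hat u=c_\alpha(u-b_\alpha\hat u)\,dt-\hat u\,dH/H$ for the
FitzHugh--Nagumo type. The definition of $H$ and the sign of $Y^\gamma J^\gamma$
give $|G^\gamma|\le C(|u|+e)$ and $-uG^\gamma J^\gamma\le C|u|e$. Inserting
$F_\alpha(t,\tV,\bq)$ and using Hypothesis~\ref{hyp}(iii) with $\theta=1/\bar r$,
we get on $[0,\tau]$
\[
u\,H^{-1}\big(F_\alpha(t,V,\bq)-F_\alpha(t,\tV,\tq)\big)
\le Lu^2+C|u|(|\hat u|+S).
\]
The terms in $dH$ can only decrease $Q$. Consequently
\begin{equation}\label{eq:Q}
dQ\preceq C(Q+e^2+Q^{1/2}S)\,dt,\qquad d\langle Q\rangle\le CQ(Q+e^2)\,dt,
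\qquad dQ^{r/2}\preceq C\mathcal E(Q)\,dt .
\end{equation}

\paragraph{Step 3. The gates.}
Fix $k$ and omit it, except in $Q_k$ and $D_k$. Since
$f(V,x)-f(V,\tx)=-\lambda(V)(x-\tx)$,
\[
dz=(-\lambda(V)z+\beta)\,dt+(\Gamma_1+\Gamma_2)\,dW
+z\Big(\nu\,dt+dM-\frac{dH}{H}\Big),
\]
where $\beta$, $\Gamma_1$ and $\Gamma_2$ are the products of $\kappa(\tV)/H$ with
\[
f(V,\tx)-f(\tV,\tx),\qquad g(V,x)-g(V,\tx),\qquad g(V,\tx)-g(\tV,\tx),
\]
respectively. Lemma~\ref{lem:coef} gives, on $[0,\tau]$,
\begin{equation}\label{eq:increments}
|\beta|\le C\Phi|u|,\qquad\Gamma_2^2\le C\Phi u^2,\qquad
\Gamma_1^2\le\ell^2\lambda(V)z^2,\qquad\Gamma_1^2\le C(\Phi+\delta\Lambda)z^2 .
\end{equation}
The Brownian motion $W$ is orthogonal to $M$ and to $Q$. It\^o's formula
and~\eqref{eq:Q} therefore yield
$dQ_k^{r/2}\preceq\big(\frac r2Q_k^{r/2-1}P+C\mathcal E(Q_k)\big)dt$, where
\[
P=-2\lambda(V)z^2+2z\beta
+(\Gamma_1+\Gamma_2)^2\Big(r-1+(2-r)\frac{Q}{Q_k}\Big).
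\]
The last factor is positive and at most $r-1+Q/Q_k$. For $\iota\in(0,1]$, it
follows from~\eqref{eq:increments} and $\Phi\le C\Lambda$ that
\[
(\Gamma_1+\Gamma_2)^2\le(1+\iota)\Gamma_1^2+C_\iota\Phi Q,\qquad
2z\beta\le\iota\Lambda z^2+C_\iota\Phi Q,\qquad
\Gamma_1^2\frac{Q}{Q_k}\le C\Phi Q+C\delta\Lambda z^2 .
\]
Thus, with $C$ independent of $\iota$ and $\delta$,
\[
P\le-\big(2-(1+\iota)(r-1)\ell^2\big)\lambda(V)z^2
+(\iota+C\delta)\Lambda z^2+C_\iota\Phi Q .
\]
If some rate is unbounded, then $(r-1)\ell^2<2$, and we fix $\iota$ and $\delta$
so small that
\[
P\le-2c\Lambda z^2+Cz^2+C\Phi Q
\]
for some $c>0$. If all the rates are bounded, then so is $\Lambda$, and the same
inequality holds with $c=\delta=1$.

The quantity $-c\Lambda z^2+C\Phi Q$ can be positive only when $z^2\le C'Q$,
because $\Phi\le C\Lambda$. In that case $Q\le Q_k\le(1+C')Q$. Hence
$Q_k^{r/2-1}(-c\Lambda z^2+C\Phi Q)\le C''\Phi\,Q^{r/2}$ in all cases, and we
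obtain, with new constants,
\begin{equation}\label{eq:Qk}
dQ_k^{r/2}\preceq\big(-cD_k+C_0\Phi_k\,Q^{r/2}+C\mathcal E(Q_k)\big)\,dt .
\end{equation}
It is essential that the flux multiplies $Q^{r/2}$ here, and not $Q_k^{r/2}$.

\paragraph{Step 4. A Lyapunov function.}
For $\eta\in(0,1]$ let $\mathcal U=Q^{r/2}+\eta\sum_kQ_k^{r/2}$. We claim that
$(\Lambda_k^{1/\bar r}|z_k|)^r\le D_k+Q_k^{r/2}$. For $r\ge2$ this follows from
$z_k^2\le Q_k$. For $r<2$ it follows from $a^{r/2}\le1+a$ with
$a=\Lambda_kz_k^2/Q_k$. By Young's inequality, for every $\iota'>0$,
\[
X^{(r-1)/2}S\le\iota'\sum_k\big(D_k+Q_k^{r/2}\big)+C_{\iota'}X^{r/2}.
\]
Also $X^{r/2-1}e^2\le X^{r/2}+\varpi$, where $\varpi=e^r$ if $r\ge2$ and
$\varpi=\varsigma^{r/2-1}e^2$ if $r<2$. We add~\eqref{eq:Q} and $\eta$ times the
inequalities~\eqref{eq:Qk}, and take $\iota'$ so small that the terms $D_k$ are
absorbed. Since $X^{r/2}\le\mathcal U/\eta$, this gives
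\[
d\,\mathcal U\preceq\big(\dot A_t\,\mathcal U+C\varpi\big)\,dt,\qquad
A_t:=\int_0^t\Big(C_\eta+C_0\eta\sum_k\Phi_k\Big)ds,
\]
where $C_0$ does not depend on $\eta$, and no constant depends on $\varsigma_0$.

Set $\Theta=H_T\exp(A_T/r)$, which is a function of $\tR$ and $J$. Fix $\eta$
such that $2nC_0\eta/r\le c_0$. Then $\EE\Theta^n\le C$ by the Cauchy--Schwarz
inequality, Proposition~\ref{prop:one} and Lemma~\ref{lem:flux}.

The process $Z_t=\exp(-A_{t\wedge\tau})\,\mathcal U_{t\wedge\tau}$ is nonnegative.
It is bounded by the sum of a local martingale null at $0$ and the continuous
nondecreasing adapted process
\[
\mathcal K_t=C\varsigma_0^{r/2}+C\Big(\int_0^te_s^{\bar r}\,ds\Big)^{r/\bar r}.
\]
In this situation Lenglart's inequality \cite[Chap.~IV, Prop.~4.7]{RY} states that
$\EE[(Z^*_t)^a]\le\frac{2-a}{1-a}\EE[\mathcal K_t^a]$ for $0<a<1$. We take
$a=p/r$. We have $|\Delta|\le CH\,\mathcal U^{1/r}$, and
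$\Delta^*_t\wedge1\le\delta^{-1}\Delta^*_{t\wedge\tau}$ by continuity. Letting
$\varsigma_0\to0$, we find
\[
\EE\Big[\Big(\frac{\Delta^*_t\wedge1}{\Theta}\Big)^p\Big]
\le C\,\EE\Big[\Big(\int_0^te_s^{\bar r}ds\Big)^{p/\bar r}\Big]
\le C\,\EE\Big[\big((e^*_t)^p\big)^{1-p/\bar r}
\Big(\int_0^te_s^p\,ds\Big)^{p/\bar r}\Big].
\]
Young's inequality now gives~\eqref{eq:stab}.
\end{proof}

\section{The models are well-posed and propagate chaos at a sharp rate}

\subsection*{Well-posedness of the $N$-neuron and mean-field limit models}

\begin{proposition}\label{prop:wp}
Under Hypothesis~\ref{hyp}, the network \eqref{eq:neuron}--\eqref{eq:network} and
the limit model \eqref{eq:neuron}, \eqref{eq:limit} have unique strong solutions
with gates in $[0,1]$. The moment bounds of Proposition~\ref{prop:one} hold for
each of their neurons.
\end{proposition}

\begin{proof}
For the network, apply the proof of Proposition~\ref{prop:one} to the whole
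system. After projection of the gates, the inputs~\eqref{eq:network} are
Lipschitz functions of the state with values in $[0,1]^\PP$. Hence the conditions
of Krylov's theorem and the bounds~\eqref{eq:coercive} still hold.

For the limit model, let $Y\in C([0,T];[0,1]^\PP)$ be deterministic. Let
$\Psi(Y)^\alpha_t$ be the expectation of $y_t$ for a neuron of population
$\alpha$ with input $Y$. Then $\Psi$ maps this complete space into itself, and
the solutions of the limit model correspond to its fixed points. Apply
Proposition~\ref{prop:stab} with some $p\in(1,p_*)$ and $n=p/(p-1)$. Since
$|y-\ty|\le|\Delta|\wedge1$, H\"older's inequality gives, for $\vartheta$ small
enough,
\[
\big((\Psi(Y)-\Psi(\tY))^*_t\big)^p\le\tfrac14(e^*_t)^p+C_2\int_0^t(e^*_s)^p\,ds .
\]
So $\Psi$ is a strict contraction for the norm
$\sup_{t\le T}\exp(-4C_2t/p)\,Y^*_t$.
\end{proof}

\subsection*{Convergence}

For $i\in I_\alpha$, let $\tR^i$ solve~\eqref{eq:neuron} with the data of neuron
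$i$ and the input $\bar y$. This process is a function of the data of neuron $i$.
Hence the $\tR^i$ are independent, and $\tR^i$ has the law of $R^\alpha$. We set
$\Delta^i=R^i-\tR^i$.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp} and let $1\le p<p_*$. There is a constant $C$,
independent of the population sizes and of the weights, such that
\[
\max_{1\le i\le N}\Big\|\sup_{0\le t\le T}|R^i_t-\tR^i_t|\Big\|_p\le C\eps .
\]
\end{theorem}

In particular, any fixed number of neurons become independent as $\eps\to0$. For
the fully connected models of~\cite{BFT}, Remark~\ref{rem:BFT} gives
\[
\EE\sup_{0\le t\le T}|R^i_t-\tR^i_t|^2\le C\sum_{\gamma\in\PP}\frac1{N_\gamma},
\]
with no condition on the proportions $N_\gamma/N$. The same bound holds for the
original equations~\eqref{eq:HH} whenever $\ell^2<2$.

\begin{proof}
~\paragraph{Outline of the method.}
The sensitivity of a neuron to its input is unbounded and is correlated with the
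error on that input. This prevents a direct use of Gronwall's lemma on the
moments of $\Delta^i$. We measure instead the error of neuron $j$ in the random
unit $\Theta_j$ of Proposition~\ref{prop:stab}. These units are independent, so
their presynaptic averages are bounded outside a rare event. On that event the
trivial bound on the inputs is enough.

Fix $p_1\in(p,p_*)$, and set $p_1'=p_1/(p_1-1)$ and $\bar p=p_1\vee2$. Apply
Proposition~\ref{prop:stab} to each neuron $j$, with the exponent $p_1$, the
inputs $Y^j$ and $\bar y$, and $n=\max\{p_1'\bar p,\,2pp_1/(p_1-p)\}$. Write
\[
e^j=|Y^j-\bar y|,\qquad\delta^j_t=(\Delta^j)^*_t\wedge1,\qquad
\mathcal G(t)=\max_j\EE\big[((e^j)^*_t)^{p_1}\big]\le C .
\]
We shall use the Marcinkiewicz--Zygmund inequality in the following form. For
independent centered variables $X_j$ and $a\ge2$,
\begin{equation}\label{eq:MZ}
\Big\|\sum_{j\in I_\gamma}\omega_{ij}X_j\Big\|_a\le C_a\,\eps\max_j\|X_j\|_a .
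\end{equation}

\paragraph{Step 1. Fluctuations of the independent neurons.}
We have
\[
Y^{i\gamma}-\bar y^\gamma=\xi^{i\gamma}+\sum_{j\in I_\gamma}\omega_{ij}(y^j-\ty^j),
\qquad\xi^{i\gamma}:=\sum_{j\in I_\gamma}\omega_{ij}(\ty^j-\EE\ty^j).
\]
The $\ty^j$ are independent It\^o processes with bounded initial values, drifts
and diffusion coefficients. Apply~\eqref{eq:MZ} to the initial values and to the
drifts, and the BDG inequality to the martingale part, whose bracket is at most
$C\eps^2$. This gives
\begin{equation}\label{eq:xi}
\|(\xi^{i\gamma})^*_T\|_a\le C_a\eps\qquad\text{for all }a\ge1 .
\end{equation}

\paragraph{Step 2. A closed inequality for the inputs.}
Fix $i$ and $\gamma$, and let
$\overline\Theta=\sum_{j\in I_\gamma}\omega_{ij}\Theta_j^{p_1'}$. Then
$\EE\overline\Theta\le C$. By~\eqref{eq:MZ} and Markov's inequality, the event
$E=\{\overline\Theta>\EE\overline\Theta+1\}$ has probability at most
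$C\eps^{\bar p}\le C\eps^{p_1}$. Outside $E$, H\"older's inequality gives
\[
\Big(\sum_{j\in I_\gamma}\omega_{ij}\delta^j_t\Big)^{p_1}
\le\overline\Theta^{\,p_1-1}\sum_{j\in I_\gamma}\omega_{ij}
\Big(\frac{\delta^j_t}{\Theta_j}\Big)^{p_1}
\le C\sum_{j\in I_\gamma}\omega_{ij}\Big(\frac{\delta^j_t}{\Theta_j}\Big)^{p_1}.
\]
On $E$ the left-hand side is at most $1$. Since $(y^j-\ty^j)^*_t\le\delta^j_t$, we
deduce from~\eqref{eq:xi} and~\eqref{eq:stab} that
\[
\mathcal G(t)\le C\eps^{p_1}+C\max_j\EE\big[(\delta^j_t/\Theta_j)^{p_1}\big]
\le C\eps^{p_1}+C\vartheta\,\mathcal G(t)+CC_\vartheta\int_0^t\mathcal G(s)\,ds,
\]
where $C$ does not depend on $\vartheta$. Choose $\vartheta=1/(2C)$. Gronwall's
lemma yields $\mathcal G(T)\le C\eps^{p_1}$.

\paragraph{Step 3. Removing the units and the truncation.}
A second use of~\eqref{eq:stab} gives $\|\delta^i_T/\Theta_i\|_{p_1}\le C\eps$.
Now
\[
(\Delta^i)^*_T\le\frac{\delta^i_T}{\Theta_i}\;\Theta_i\;\big(1+(\Delta^i)^*_T\big),
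\]
and the last two factors are bounded in $L^{2pp_1/(p_1-p)}$. H\"older's
inequality concludes the proof.
\end{proof}

\begin{remark}
Suppose that $p_*\le2$. Theorem~\ref{thm:main}, the moment bounds and H\"older's
inequality give $\EE[((\Delta^i)^*_T)^2]\le C\eps^p$ for every $p<p_*$. For fully
connected networks with fixed proportions, the mean square error is therefore
$o(N^{-1/2})$ whatever the channel noise.
\end{remark}

\subsection*{The rate cannot be improved}

\begin{proposition}\label{prop:lower}
In addition to Hypothesis~\ref{hyp}, assume the following.
\begin{itemize}
\item[(a)] For some $a\ge0$ and all $\alpha$,
$|F_\alpha(t,v,\bq)-F_\alpha(t,v',\bq')|\le C(1+|v|+|v'|)^a(|v-v'|+|\bq-\bq'|)$.
\item[(b)] For all $\alpha,\gamma$ there is $t_0\in[0,T]$ such that, in the limit
model, $y^\gamma_{t_0}$ is not deterministic and
$(V^\alpha_{t_0}-\Vrev)J^{\alpha\gamma}_{t_0}\ne0$ a.s.
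\end{itemize}
Then there is $c>0$, independent of the population sizes and of the weights, such
that
\[
\max_{1\le i\le N}\EE\sup_{0\le t\le T}|R^i_t-\tR^i_t|\ge c\,\eps .
\]
\end{proposition}

Condition (a) holds for the FitzHugh--Nagumo and Hodgkin--Huxley currents.
Condition (b) holds with $t_0=0$ if the initial potentials have no atoms, the
initial conductances are positive and the $y_0^\gamma$ are not deterministic.

\begin{proof}
Choose $i$, say in $I_\alpha$, such that $\sum_j\omega_{ij}^2=\eps^2$. Write
$d\mathcal J^\gamma=J^{i\gamma}dt+\sigma_{\alpha\gamma}dB^{i\gamma}$, and set
\[
G^j_t=\int_0^t(\tV^i_s-\Vrev)(\ty^j_s-\bar y^\gamma_s)\,d\mathcal J^\gamma_s
\quad(j\in I_\gamma),\qquad
\Xi_t=\sum_j\omega_{ij}G^j_t
=\sum_\gamma\int_0^t(\tV^i_s-\Vrev)\,\xi^{i\gamma}_s\,d\mathcal J^\gamma_s .
\]
For $j\ne i$, the variable $G^j_t$ is centered conditionally on the data of all
neurons other than $j$. These data determine all the other $G^{j'}_t$. Hence the
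variables $G^j_t$, $1\le j\le N$, are orthogonal in $L^2$.

By (b), the drift of $G^j$, which is continuous in time, is nonzero at $t_0$ with
positive probability. So $\EE\int_0^T(G^j_t)^2dt>0$. This number depends only on
$\alpha$, on $\gamma$ and on whether $j=i$. It follows that
$\|\Xi^*_T\|_2\ge c\eps$. On the other hand, $\|\Xi^*_T\|_4\le C\eps$
by~\eqref{eq:xi} and the H\"older and BDG inequalities. Since
$\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$, we obtain $\|\Xi^*_T\|_1\ge c\eps$.

Subtracting the equations of the two potentials gives
\begin{align*}
\Xi_t={}&-(V^i_t-\tV^i_t)
+\int_0^t\big(F_\alpha(s,V^i_s,\bq^i_s)-F_\alpha(s,\tV^i_s,\tq^i_s)\big)\,ds\\
&-\sum_\gamma\int_0^t\Big((V^i_s-\tV^i_s)Y^{i\gamma}_s
+(\tV^i_s-\Vrev)\sum_{j\in I_\gamma}\omega_{ij}(y^j_s-\ty^j_s)\Big)
d\mathcal J^\gamma_s .
\end{align*}
Fix $1<p_1<p_2<p_*$. Condition (a), the moment bounds and the H\"older and BDG
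inequalities yield $\|\Xi^*_T\|_1\le C\max_j\|(\Delta^j)^*_T\|_{p_1}$. Thus
$\|(\Delta^j)^*_T\|_{p_1}\ge c\eps$ for some $j$. Theorem~\ref{thm:main} gives
$\|(\Delta^j)^*_T\|_{p_2}\le C\eps$, and interpolation between $L^1$ and
$L^{p_2}$ gives $\|(\Delta^j)^*_T\|_1\ge c\eps$.
\end{proof}

\subsection*{The range of exponents must depend on the channel noise}

\begin{proposition}\label{prop:counter}
Let $p>1$. There are $\chi\in C_c^\infty(0,1)$ and a model with two populations
of original Hodgkin--Huxley neurons~\eqref{eq:HH}, satisfying
Hypothesis~\ref{hyp}, with the following property. In the fully connected network
with $N_1=N_2=N/2$, for $i\in I_1$,
\[
\lim_{N\to\infty}\sqrt N\,\Big\|\sup_{0\le t\le T}|R^i_t-\tR^i_t|\Big\|_p=\infty .
\]
\end{proposition}

\begin{proof}
At very negative potentials the gate $m$ runs exponentially fast. We choose
$\chi$ so that, on this fast time scale, the $p$-th moment of an infinitesimal
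perturbation of $m$ grows exponentially.

\paragraph{Step 1. Choice of the channel noise.}
Pick $b$ with $\frac1{2\sqrt p}<b<\min\{\frac12,\frac1{\sqrt p}\}$. On
$\mathcal D=[\frac12-b,\frac12+b]$ define
\[
\psi(x)=\cos\big(\pi\sqrt p\,(x-\tfrac12)\big)-\cos(\pi\sqrt p\,b),\qquad
\varphi(x)=\frac{\psi(x)}{\sin^p(\pi x)} .
\]
The function $\varphi$ is smooth, positive inside $\mathcal D$ and zero at its
endpoints. Moreover $\psi''+p\pi^2\psi$ is a positive constant. For
$g(x)=A\sin(\pi x)$, differentiating $\psi=\varphi\sin^p(\pi x)$ twice gives
\[
\tfrac12g^2\varphi''+pgg'\varphi'+\tfrac{p(p-1)}2(g')^2\varphi
=\tfrac12A^2\sin^{2-p}(\pi x)\,(\psi''+p\pi^2\psi).
\]
We can therefore fix $A\ge1$ so large that, on $\mathcal D$,
\begin{equation}\label{eq:sub}
\mathcal L\varphi:=\tfrac12g^2\varphi''+(pgg'-x)\varphi'
+\big(\tfrac{p(p-1)}2(g')^2-p\big)\varphi\ge(p+1)\varphi+1 .
\end{equation}
Choose $\chi\in C^\infty_c(0,1)$ such that $\sqrt x\,\chi(x)=A\sin(\pi x)$ near
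$\mathcal D$. From now on $g(x)=\sqrt x\,\chi(x)$ on all of $[0,1]$.

\paragraph{Step 2. The network.}
Take $\sigma_\alpha=\sigma_{\alpha\gamma}=\Vrev=0$. All the conductances vanish,
except $J^{12}=1$. The initial potentials are standard Gaussian, and $m,n,h$
start from $\frac12$. Let $a\in(0,\frac12)$ be such that $\chi=0$ on $[0,2a]$.
The synaptic rates are the constants $\rho_0=a$ and $\zeta_0=1-a$, and $y_0$ is
uniform on $\{0,2a\}$ and independent of $V_0$. Then
$y^j_t=a+(y^j_0-a)e^{-t}$. A neuron $i\in I_1$ thus receives from population $2$
the input $a+\xi_Ne^{-t}$, where $\xi_N$ is an average of $N/2$ independent
symmetric variables $\pm a$ and is independent of the data of neuron $i$.

Let $m^\xi$ be the gate $m$ of such a neuron when $\xi_N$ is replaced by a number
$\xi\in[-a,a]$. The mean-field neuron corresponds to $\xi=0$. Given $V_0$, the
potential is bounded on $[0,T]$, because $|\dot V|\le C(1+|V|)$. The coefficients
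are smooth, so the solution is then differentiable in $\xi$ in the mean square
sense. Its derivative $(\partial V,\partial m,\partial n,\partial h)$ at $\xi=0$
solves the linearized equations. We shall prove that, for all large $M$,
\begin{equation}\label{eq:blowup}
\EE\big[((\partial m)^*_T)^p\,\big|\,V_0=-M\big]\ge e^{M^3/2}.
\end{equation}
This is not integrable against the Gaussian law. Fatou's lemma then shows that
$|\xi|^{-p}\,\EE[((m^\xi-m^0)^*_T)^p]\to\infty$ as $\xi\to0$. By the central limit
theorem, $\Pb(1\le\sqrt N|\xi_N|\le2)$ has a positive limit. The proposition
follows by conditioning on $\xi_N$.

\paragraph{Step 3. The fast time scale.}
Let $V_0=-M$ and $\bar\lambda=\zeta_m(-M)=4e^{(M-65)/18}$. For $M$ large,
$M^3/\bar\lambda\le T$. For $0\le s\le M^3$ set
\[
x_s=m^0_{s/\bar\lambda},\qquad
(u,z,z_n,z_h)_s=\frac{\bar\lambda}{M}\,
(\partial V,\partial m,\partial n,\partial h)_{s/\bar\lambda},\qquad
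\mathcal N=(1+u^2+z_n^2+z_h^2)^{1/2}.
\]
Below, $o(X)$ denotes a process bounded by $X$ times a deterministic number which
tends to $0$ as $M\to\infty$. On this time interval
$|V+M|\le CM^4/\bar\lambda$. Hence $\zeta_m(V)/\bar\lambda=1+o(1)$ and
$\zeta_m'(V)/\bar\lambda=-\frac1{18}+o(1)$. The five other rates and their
derivatives are $o(\bar\lambda)$, and so are the first derivatives of $F$. The
source term in the equation of $\partial V$ is $-Ve^{-t}$. Since $\chi$ has
compact support in $(0,1)$, we obtain, for a Brownian motion $W$,
\begin{equation}\label{eq:fast}
\begin{aligned}
dx&=(-x+o(1))\,ds+(g(x)+o(1))\,dW,\qquad\qquad
du=\big(1+o(\mathcal N+|z|)\big)\,ds,\\
dz&=\big(-z+\tfrac1{18}xu+o(\mathcal N+|z|)\big)\,ds
+\big(g'(x)z-\tfrac1{36}g(x)u+o(\mathcal N+|z|)\big)\,dW .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:coef}, the drift and diffusion coefficients of $z_n$ and $z_h$
are $o(\mathcal N)$.

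For $L_0\ge1$, let $U=\varphi(x)|z|^p-(L_0\mathcal N)^p$ and
$\mathcal O=\{x\in\mathcal D,\ U>0\}$. As $\varphi$ vanishes at the endpoints of
$\mathcal D$, the set $\mathcal O$ is open and $U=0$ on its boundary. In
$\mathcal O$ we have $1\le\mathcal N\le C|z|/L_0$. By It\^o's formula, the drift
of $\varphi(x)|z|^p$ is there at least $(\mathcal L\varphi-C/L_0-o(1))|z|^p$. For
fixed $L_0$, the drift of $(L_0\mathcal N)^p$ is at most
$p(L_0\mathcal N)^p+o(|z|^p)\le(p\varphi+o(1))|z|^p$. Fix $L_0$ large.
By~\eqref{eq:sub}, for all large $M$,
\begin{equation}\label{eq:growth}
\text{the drift of $U$ is at least }\varphi(x)|z|^p\ge U\quad\text{in }\mathcal O .
\end{equation}

\paragraph{Step 4. Entering $\mathcal O$.}
Consider the system~\eqref{eq:fast} without its $o$ terms and with $z_n=z_h=0$,
started from $x=\frac12$ and $u=z=0$. Write it in Stratonovich form and replace
$dW$ by $ds/(2A)$. Since $g(\frac12)=A$, $g'(\frac12)=0$ and
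$g''(\frac12)=-A\pi^2$, the resulting path satisfies
\[
x_s=\tfrac12,\qquad u_s=s,\qquad
\dot z_s=\big(\tfrac12A^2\pi^2-1\big)z_s+\tfrac1{72}s .
\]
Along this path $z$ grows exponentially, so $U>2$ at some time $s_1$. By the
Stroock--Varadhan support theorem~\cite{SV}, a diffusion with smooth compactly
supported coefficients charges every uniform neighborhood of such a controlled
path. We apply it after cutting off the coefficients away from the path. It shows
that the event $E=\{x_{s_1}\in\mathcal D,\ U_{s_1}>1\}$, which is defined by an
open condition, has positive probability for the limit system.

Drive the limit system and~\eqref{eq:fast} by the same $W$. On $[0,s_1]$ all the
moments of both systems are bounded uniformly in $M$, by linear growth.
Gronwall's lemma shows first that $x$ converges in $L^4$ as $M\to\infty$, and
then that $(u,z,z_n,z_h)$ converges in $L^2$. Hence there is $c>0$ such that
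$\Pb(E)\ge c$ for the system~\eqref{eq:fast} and all large $M$.

On $E$, start $e^{-s}U_s$ at time $s_1$ and stop it at the first exit from
$\mathcal O$, where it vanishes. By~\eqref{eq:growth} this is a local
submartingale. It is a true one, because all moments are finite for fixed $M$.
Therefore
\[
(\max\varphi)\;\EE|z_{M^3}|^p\ge c\,e^{M^3-s_1}.
\]
Since $|\partial m|=M|z|/\bar\lambda$ and $\bar\lambda\le4e^{M/18}$, this
proves~\eqref{eq:blowup}.
\end{proof}

\section{Conclusion}

The non-Lipschitz synapses of~\cite{BFT} do not slow down the propagation of
chaos. For nondegenerate models the coupling error is exactly of order $\eps$,
which is $N^{-1/2}$ for a fully connected network with fixed proportions. The
exponential rates of Hodgkin and Huxley preserve this order in $L^p$ for $p<p_*$,
but they can destroy it in higher moments when the channel noise is strong.

We have not determined the exact critical exponent for a given $\chi$, of which
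$p_*$ is only a lower bound. Propositions~\ref{prop:lower}
and~\ref{prop:counter} concern the coupling by identical noises, and the laws of
the neurons may converge faster. Finally, our constants depend on $T$, and
electrical synapses are not covered, since the proof uses the boundedness of the
inputs.

\end{document}
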